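\documentclass[a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\D}{{\rm D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sym}{\mathfrak{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Algebraic lower bounds for smooth penalty functions that guarantee AKKT points in nonlinear semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
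\maketitle

\begin{abstract}
Yamakawa recently treated a semidefinite constraint $G(x)\succeq O$ of order $d$ with the twice continuously differentiable penalty term $\frac14\tr([-G(x)]_+^4)$. This term has the \emph{AKKT property}: for every problem with $C^2$ data, each feasible limit of approximate stationary points of the penalty function satisfies the Approximate Karush-Kuhn-Tucker conditions. We ask how much simpler a penalty term with this property can be when $d\ge2$. After characterizing the property, we prove that every $C^2$ semialgebraic penalty term that has it is of algebraic degree at least $d$. For $d\geq5$, no such term can be evaluated by a bounded number of arithmetic operations, root extractions, and sign tests. Neither convexity nor orthogonal invariance is assumed. The degree bound fails for $C^1$ terms, as a piecewise rational example with $d=2$ shows. For orthogonally invariant $C^1$ semialgebraic terms with the property, the least possible degree is $\binom{d}{\lfloor d/2\rfloor}$, and Yamakawa's term attains it. Finally, every $C^1$ piecewise polynomial penalty term produces local minimizers that converge to a non-KKT point of some strongly convex, strictly feasible problem in two variables.
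\end{abstract}

\section{Introduction}
This paper gives lower bounds on the algebraic complexity of penalty functions for the nonlinear semidefinite programming problem (NSDP)
\begin{align}\label{NSDP}
\mathop{\rm minimize}_{x\in\R^n}\ f(x)\qquad\mbox{subject to}\quad g(x)=0,\quad G(x)\succeq O.
\end{align}
Here $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$, and $G\colon\R^n\to\S^d$ are of class $C^2$. The symbol $\S^d$ stands for the space of real symmetric matrices of order $d\geq2$, and $\S^d_+$ for its positive semidefinite cone. We consider penalty functions of the form
\begin{align}\label{pen}
\F(x;\gamma)\coloneqq f(x)+\frac{\gamma}{2}\Vert g(x)\Vert^2+\gamma\,\Theta(G(x)),
\end{align}
where the \emph{penalty term} $\Theta\colon\S^d\to[0,\infty)$ is a $C^1$ function that vanishes exactly on $\S^d_+$.

Without a constraint qualification, the standard convergence statement for such functions is that feasible limits of approximate stationary points satisfy the Approximate Karush-Kuhn-Tucker (AKKT) conditions. We call this the AKKT property of $\Theta$. Andreani, Haeser, and Viana~\cite{AHV} established it for the squared distance to $\S^d_+$. Li, Yamakawa, and Fukuda~\cite{LYF} introduced the second-order refinements AKKT2 and CAKKT2. Since the squared distance is not $C^2$, Yamakawa~\cite{Yam} replaced it with
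\[
\Theta_4(X)\coloneqq\tfrac14\tr([-X]_+^4).
\]
This term is $C^2$ and has the AKKT property \cite[Theorem~1 and Lemma~5]{Yam}, and the convergence analysis for AKKT2 and CAKKT2 points in~\cite{Yam} builds on these two facts.

For scalar inequalities, $\Theta_4$ is a piecewise polynomial. For a matrix inequality, it requires the negative eigenvalues of $G(x)$ to be separated from the others. However, semidefiniteness itself can be expressed without eigenvalues, through principal minors or the pivots of a factorization, and reformulations of the latter kind were studied by Fletcher~\cite{Fle} and by Benson and Vanderbei~\cite{BV}. One may therefore hope to replace $\Theta_4$ with an equally smooth term that is given by an explicit formula.

We show that this is impossible for $d\geq5$ if the AKKT property is to be kept. The results are as follows.
\begin{itemize}
\item The AKKT property is equivalent to a condition on the sign and the range of $\nabla\Theta$ near $\S^d_+$. Adding the second-order stopping test of~\cite{Yam} does not relax this condition (Theorem~\ref{thm:char}).
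\item An orthogonally invariant semialgebraic penalty term with the AKKT property has algebraic degree at least $\binom d{\lfloor d/2\rfloor}$, which is the degree of $\Theta_4$ (Theorem~\ref{thm:inv}).
\item Our main result needs no invariance. A $C^2$ semialgebraic penalty term with the AKKT property has degree at least $d$, and for $d\geq5$ it cannot be expressed by radicals (Theorem~\ref{thm:main}). For $d=2$, degree one is possible in the class $C^1$ (Example~\ref{ex:C1}).
\item Piecewise polynomial penalty terms fail even for a strongly convex quadratic objective and a strictly feasible linear matrix inequality (Theorem~\ref{thm:poly}).
\end{itemize}

The closest earlier results that we know of concern the algebraic degree of a \emph{given} optimization problem. Bajaj~\cite{Baj} used Galois groups to rule out solutions by radicals. Nie, Ranestad, and Sturmfels~\cite{NRS} studied the algebraic degree of linear semidefinite programming. Binomial coefficients also arise as Euclidean distance degrees in low-rank approximation~\cite{DHOST}. In our setting the function is not given, and its algebraic structure has to be deduced from a convergence property.

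Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:char} characterizes the AKKT property and treats invariant terms. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:poly} treats piecewise polynomials. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}
We collect the notation, the optimality conditions, and the algebraic background.

\subsection{Mathematical notation}
The space $\S^d$ carries the inner product $\langle X,Y\rangle=\tr(XY)$, and $\S^d_\C$ is the space of complex symmetric matrices. The eigenvalues of $X\in\S^d$ are ordered as $\lambda_1\le\dots\le\lambda_d$. The matrix $[X]_+$ is obtained by replacing the negative eigenvalues with zero, and $\Pi(X)$ is the orthogonal projector onto $\Img X$. We write $\D$ for the derivative, $\Sym_k$ for the symmetric group, and $\PP^k$ for complex projective space. The field of complex rational functions of the entries of $X$ is denoted by $\K$.

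\subsection{Optimality conditions}
Let $L(x,y,Z)\coloneqq f(x)-\langle g(x),y\rangle-\langle G(x),Z\rangle$.

\begin{definition}[\cite{AHV,Yam}]
A feasible point $\bar x$ is an \emph{AKKT point} if there are $x_k\to\bar x$, $y_k\in\R^m$, $Z_k\in\S^d_+$, and orthogonal matrices $P_k\to P$ with the following properties: $\nabla_xL(x_k,y_k,Z_k)\to0$; the matrices $P^\top G(\bar x)P$ and $P_k^\top Z_kP_k$ are diagonal; and $[P_k^\top Z_kP_k]_{jj}=0$ for large $k$ whenever $[P^\top G(\bar x)P]_{jj}>0$.
\end{definition}

KKT, AKKT2, and CAKKT2 points are all AKKT points; see~\cite{LYF}. We use the following form of the definition.

\begin{lemma}\label{lem:akkt}
A feasible point $\bar x$ is an AKKT point if and only if there are $x_k\to\bar x$, $y_k\in\R^m$, and $Z_k\in\S^d_+$ such that $\nabla_xL(x_k,y_k,Z_k)\to0$ and $G(\bar x)\Pi(Z_k)\to O$.
\end{lemma}

\begin{proof}
For an AKKT sequence and large $k$, the space $\Img Z_k$ is spanned by columns of $P_k$ whose limits lie in $\Ker G(\bar x)$. Hence $G(\bar x)\Pi(Z_k)\to O$. Conversely, pass to a subsequence along which $Z_k$ has constant rank and orthonormal eigenvectors spanning $\Img Z_k$ converge. Their limits lie in $\Ker G(\bar x)$, so they extend to an orthonormal eigenbasis $P$ of $G(\bar x)$. The Gram-Schmidt process extends the eigenvectors of $Z_k$ to bases $P_k\to P$, and the added columns lie in $\Ker Z_k$.
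\end{proof}

\begin{definition}
A penalty term $\Theta$ has the \emph{AKKT property} if the following holds for every problem~\eqref{NSDP}: whenever $\gamma_k>0$, $\nabla\F(x_k;\gamma_k)\to0$, and $x_k$ converges to a feasible point $\bar x$, the point $\bar x$ is an AKKT point.
\end{definition}

\subsection{Semialgebraic functions}
We use the following standard facts~\cite{BCR}.
\begin{itemize}
\item A semialgebraic function on an open set is analytic on a dense open semialgebraic subset. If it is $C^1$, it has finitely many critical values.
\item A finite semialgebraic partition of a set can be refined into finitely many analytic manifolds so that those of top dimension are open in the set.
\item (Hardt's theorem.) The image of a continuous semialgebraic map $T$ has a finite semialgebraic partition with the following property. For each part $\V$ and each $B\in\V$, there is a homeomorphism $T^{-1}(\V)\to\V\times T^{-1}(B)$ whose first component is $T$.
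\end{itemize}

For a semialgebraic $\Theta$, fix a dense open semialgebraic set on which $\Theta$ is analytic, and call its finitely many connected components the \emph{pieces}. On each piece, $\Theta$ is algebraic over $\K$. The \emph{degree} and the \emph{Galois group} of the piece are those of the minimal polynomial. The \emph{degree of $\Theta$} is the largest degree of a piece, which does not depend on the chosen set. Thus degree one means piecewise rational. By implicit differentiation, the entries of $\nabla\Theta$ on a piece belong to $\K(\Theta)$.

We say that $\Theta$ has a \emph{closed form} if it is computed from the entries of $X$ and constants by a bounded number of arithmetic operations, extractions of real or complex roots, and sign tests. Such a function is semialgebraic. Each piece contains a ball on which the computation follows one branch and all intermediate values are analytic. Hence all pieces have solvable Galois groups.

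We obtain elements of Galois groups by analytic continuation. Let $\mathfrak p\in\K[c]$ be irreducible with polynomial coefficients. Continuing its roots along a loop in $\S^d_\C$ that avoids the zeros of its discriminant and leading coefficient defines an element of its Galois group. The next lemma is classical, and we include its proof for completeness.

\begin{lemma}\label{lem:gal}
Loops of complex symmetric matrices with distinct eigenvalues induce all permutations of the eigenvalues. Consequently, for integers $p\ge1$ and $0<k<d$, the function $\lambda_1^p+\dots+\lambda_k^p$ has degree $\binom dk$ over $\K$ and Galois group $\Sym_d$.
\end{lemma}

\begin{proof}
Start at a diagonal matrix with distinct entries $\mu_1,\dots,\mu_d$, and put $t\in\C$ in positions $(i,j)$ and $(j,i)$. Two eigenvalues equal $\frac12(\mu_i+\mu_j)\pm(\frac14(\mu_i-\mu_j)^2+t^2)^{1/2}$, and the others are constant. Only finitely many $t$ give a repeated eigenvalue. A loop that avoids these values and encircles one branch point induces the transposition $(i\,j)$. This proves the first assertion. The conjugates of $\lambda_1^p+\dots+\lambda_k^p$ are therefore the $\binom dk$ distinct sums over $k$-element subsets, and $\Sym_d$ permutes them faithfully.
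\end{proof}

In particular, $\Theta_4$ has degree $\binom dk$ on the nonsingular matrices with $k$ negative eigenvalues.

\section{Penalty functions with the AKKT property}\label{sec:char}
The AKKT conditions allow any multipliers, and not only the natural ones $-\gamma_k\nabla\Theta(G(x_k))$. Nevertheless, the AKKT property forces the natural multipliers to be admissible.

\begin{theorem}\label{thm:char}
A penalty term $\Theta$ has the AKKT property if and only if, for every $\bar X\in\S^d_+$,
\begin{align}\label{cond}
\nabla\Theta(X)\preceq O\ \mbox{ for all $X$ near $\bar X$},\qquad\mbox{and}\qquad\lim_{X\to\bar X}\bar X\,\Pi(\nabla\Theta(X))=O.
\end{align}
If \eqref{cond} fails, there is a problem with linear $f$, with $G$ of class $C^\infty$, and without equality constraints, for which $\gamma_k\to\infty$, $\nabla\F(x_k;\gamma_k)\to0$, and $x_k$ converges to a feasible non-AKKT point. If $\Theta$ is $C^2$, one can also arrange that $\nabla^2\F(x_k;\gamma_k)\to O$.
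\end{theorem}

\begin{proof}
If \eqref{cond} holds, apply Lemma~\ref{lem:akkt} with $y_k=-\gamma_kg(x_k)$ and $Z_k=-\gamma_k\nabla\Theta(G(x_k))$.

Suppose that \eqref{cond} fails at $\bar X$. Then there are $X_k\to\bar X$, unit vectors $v_k\to\bar v$, and numbers $\beta_k>0$ such that $W_k\coloneqq-\nabla\Theta(X_k)$ satisfies one of the following:
\[
\mbox{(a)}\quad\beta_kv_k^\top W_kv_k=-1\ \mbox{ for all }k;\qquad\qquad\mbox{(b)}\quad\beta_kW_kv_k\to e,\ \mbox{ where }\bar Xe\ne0.
\]
Pass to a subsequence such that $\Vert X_k-\bar X\Vert$ and $\Vert v_k-\bar v\Vert$ are at most $2^{-k^2}$. Choose $\rho_k\in(0,2^{-k^2})$ so small that $\gamma_k\coloneqq\beta_k/\rho_k\geq k$. If $\Theta$ is $C^2$, require also that $\beta_k\rho_k\Vert\nabla^2\Theta(X_k)\Vert\le1/k$.

Take a smooth function $\chi\geq0$ that is supported in $(3/4,3/2)$ and equals $1$ near $1$. For $s\in\R$, define
\[
(X(s),v(s),\rho(s))\coloneqq(\bar X,\bar v,0)+\sum_{k}\chi(2^ks)\,(X_k-\bar X,\ v_k-\bar v,\ \rho_k).
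\]
The series converges uniformly with all its derivatives. Its value near $s=2^{-k}$ is $(X_k,v_k,\rho_k)$, and $\rho(s)\geq0$ for all $s$. With $x=(s,z)$, consider the data
\begin{align*}
\mbox{(a)}\quad&f=-z,&&G=X(s)+\rho(s)\,z\,v(s)v(s)^\top&&(z\in\R),\\
\mbox{(b)}\quad&f=\langle e,z\rangle,&&G=X(s)+\tfrac12\rho(s)\big(zv(s)^\top+v(s)z^\top\big)&&(z\in\R^d).
\end{align*}
The points $x_k=(2^{-k},0)$ converge to the feasible point $0$. Near $x_k$, the function $\F$ does not depend on $s$. Moreover, $\nabla_z\F(x_k;\gamma_k)$ equals $0$ in case~(a) and $e-\beta_kW_kv_k$ in case~(b). Thus $\nabla\F(x_k;\gamma_k)\to0$. If $\Theta$ is $C^2$, the Hessian has norm at most $\gamma_k\rho_k^2\Vert\nabla^2\Theta(X_k)\Vert\le1/k$.

It remains to show that $0$ is not an AKKT point. In case~(a), $\nabla_zL=-1-\rho\,v^\top Zv\le-1$ for all $x$ and all $Z\succeq O$. In case~(b), $\nabla_zL=e-\rho Zv$. A sequence as in Lemma~\ref{lem:akkt} would give vectors $w_j\in\Img Z_j$ with $w_j\to e$. Then $\bar Xe=\lim_j\bar X\Pi(Z_j)w_j=0$, a contradiction.
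\end{proof}

A subspace of dimension larger than $\dim\Ker\bar X$ contains a unit vector orthogonal to $\Ker\bar X$. Hence \eqref{cond} implies
\begin{align}\label{rank}
{\rm rank}\,\nabla\Theta(X)\le\dim\Ker\bar X\quad\mbox{for all $X$ near $\bar X$}.
\end{align}

We first apply the characterization to \emph{orthogonally invariant} terms, which satisfy $\Theta(PXP^\top)=\Theta(X)$ for all orthogonal $P$.

\begin{theorem}\label{thm:inv}
An orthogonally invariant semialgebraic penalty term with the AKKT property has degree at least $\binom d{\lfloor d/2\rfloor}$. The term $\Theta_4$ attains this bound.
\end{theorem}

\begin{proof}
Let $k=\lfloor d/2\rfloor$ and $\theta(\lambda)\coloneqq\Theta(\diag\lambda)$. The function $\theta$ is symmetric and $C^1$. By invariance, $\nabla\Theta(\diag\lambda)$ commutes with all diagonal sign matrices, so it is diagonal. Therefore
\[
\nabla\Theta(P\diag(\lambda)P^\top)=P\diag(\nabla\theta(\lambda))P^\top.
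\]
Let $\lambda(t)\coloneqq(-t,\dots,-t,1,\dots,1)$, with $k$ entries equal to $-t$. Condition~\eqref{cond} at $\diag\lambda(0)$ gives $\partial_i\theta=0$ near $\lambda(0)$ for all $i>k$. Since $\theta(\lambda(t))>0=\theta(\lambda(0))$ for $t>0$, there are arbitrarily small $t>0$ with $\sum_{i\le k}\partial_i\theta(\lambda(t))\ne0$. By symmetry, these $k$ partial derivatives are equal, so all of them are nonzero near such a point $\lambda(t)$.

Thus, on a nonempty open set of matrices, $\Img\nabla\Theta(X)$ is the span of the eigenvectors for $\lambda_1,\dots,\lambda_k$. In this set, take a ball inside a piece on which $k$ fixed columns of $\nabla\Theta$ form a matrix $M$ of rank $k$. Then
\[
\lambda_1+\dots+\lambda_k=\tr\big(XM(M^\top M)^{-1}M^\top\big)\in\K(\Theta).
\]
Both assertions now follow from Lemma~\ref{lem:gal}.
\end{proof}

\section{Lower bounds for twice continuously differentiable penalty functions}\label{sec:main}
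Without invariance, the preceding local argument breaks down. For example, the last Cholesky pivot of $X$ is a rational function whose gradient has rank one, as \eqref{rank} demands near a matrix of rank $d-1$. We show that functions of low degree cannot be joined in a $C^2$ manner over all directions of the kernel.

Up to the end of the proof of Theorem~\ref{thm:main}, let $\Theta$ be a $C^2$ semialgebraic penalty term with the AKKT property, and let $\U$ be an open neighborhood of
\[
\mathcal M\coloneqq\{I-qq^\top;\ \Vert q\Vert=1\}.
\]
By \eqref{rank}, we may shrink $\U$ so that $\nabla\Theta$ has rank at most one on $\U$. Put $\U_1\coloneqq\{X\in\U;\ \nabla\Theta(X)\ne O\}$. Near any point of $\U_1$, after permuting coordinates, we can write $\nabla\Theta=\mu uu^\top$, where $\mu\ne0$ and $u$ are $C^1$ and $u_1=1$. There we define $\xi(X)\coloneqq(u,Xu)\in\R^{2d}$.

\begin{lemma}\label{lem:leaf}
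We have $\Ker\D\xi(X)=\{H\in\S^d;\ Hu=0\}$. In particular, $\xi$ has constant rank $d$, and $\D\Theta(X)$ vanishes on $\Ker\D\xi(X)$.
\end{lemma}

\begin{proof}
Every matrix $\nabla^2\Theta(X)H'$ has the form $uw^\top+wu^\top$, so it is orthogonal to each $H$ with $Hu=0$. Since the Hessian is symmetric, $\nabla^2\Theta(X)H=O$ for such $H$. As $u$ is a smooth function of $\nabla\Theta$, we get $\D u(X)H=0$, and then $\D\xi(X)H=(0,Hu)=0$. Conversely, $\D\xi(X)H=0$ gives first $\D u(X)H=0$ and then $Hu=0$. Finally, $\D\Theta(X)H=\mu u^\top Hu$.
\end{proof}

The next lemma uses two results from algebraic geometry. The first is Kleiman's theorem~\cite{Kle}. If a connected complex algebraic group acts transitively on a variety, then a general translate of a smooth subvariety meets any given smooth locally closed subvariety transversally. In particular, they are disjoint if their dimensions sum to less than the ambient dimension. The second result is that an irreducible projective variety contained in no hyperplane has degree at least its codimension plus one \cite[Corollary~18.12]{Har}.

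\begin{lemma}\label{lem:low}
If a piece meets $\U_1$ and has degree less than $d$, then there is a nonzero pair $(a,b)\in\R^d\times\R^d$ such that $\nabla\Theta(X)(a+Xb)=0$ on that piece.
\end{lemma}

\begin{proof}
Work on a ball in the piece on which $\xi$ is defined. The entries of $\xi$ are analytic and belong to $\K(\Theta)$. Let $\Y\subset\PP^{2d-1}$ be the Zariski closure of the set of points $[\xi(X)]$. It is irreducible because $\xi$ is analytic on a connected set. By Lemma~\ref{lem:leaf} and the Jacobian criterion for algebraic independence, $\dim\Y=d$.

Let $\Y^\circ$ be the part of $\Y$ in the chart $u_1=1$, and define
\[
\mathcal I\coloneqq\{((u,p),X)\in\Y^\circ\times\S^d_\C;\ Xu=p\}.
\]
Given $(u,p)$, the trailing block of $X$ of order $d-1$ is arbitrary and determines $X$. Hence $\mathcal I\cong\Y^\circ\times\S^{d-1}_\C$ is irreducible of dimension $d(d+1)/2$. It contains the graph of $\xi$, whose Zariski closure has the same dimension. So $\mathcal I$ equals this closure, and its function field is $\K(u)\subset\K(\Theta)$. Put $\Lambda_X\coloneqq\{(w,Xw);\ w\in\C^d\}$. The fiber of $\mathcal I$ over $X$ is $\Y^\circ\cap\PP(\Lambda_X)$, and for general $X$ it has $[\K(u):\K]<d$ points.

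The group ${\rm Sp}(2d,\C)$ acts transitively both on $\PP^{2d-1}$ and on the Lagrangian subspaces of $\C^{2d}$. The spaces $\Lambda_X$ form a dense open set of the latter. By Kleiman's theorem, a general $\PP(\Lambda_X)$, which has dimension $d-1$, misses both $\Y\setminus\Y^\circ$ and the singular locus of $\Y$, and it meets $\Y$ transversally. By B\'ezout's theorem, the number of intersection points is $\deg\Y$. Thus
\[
\deg\Y<d={\rm codim}\,\Y+1,
\]
and $\Y$ lies in a hyperplane. This means that $u^\top(a+Xb)=0$ on the ball for a nonzero complex pair $(a,b)$. Its real or imaginary part is a nonzero real pair with the same property. The identity $\nabla\Theta(X)(a+Xb)=0$ extends to the piece by analyticity.
\end{proof}

Next, we describe the level sets of $\Theta$ on the matrices $I-qq^\top$ by homogeneous functions of $q$.

\begin{lemma}\label{lem:slice}
There are $c_*>0$ and a positive $C^2$ semialgebraic function $N(q,c)=N_c(q)$ on $(\R^d\setminus\{0\})\times(0,c_*)$ with the following properties.
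\begin{itemize}
\item[(i)] $N_c(tq)=t^2N_c(q)$ for all $t\ne0$, and $\partial N/\partial c<0$.
\item[(ii)] If $N_c(q)=\frac12$, then $X=I-qq^\top$ belongs to $\U_1$ and satisfies $\Theta(X)=c$. Moreover, $\nabla N_c(q)$ spans $\Img\nabla\Theta(X)$, and $(I-X)\nabla N_c(q)=q$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\psi(q)\coloneqq\Theta(I-qq^\top)$ is even and vanishes exactly on the closed unit ball. Consider the shell $1<\Vert q\Vert\le1+\varepsilon$. Since $\Theta$ has finitely many critical values, $I-qq^\top\in\U_1$ on this shell if $\varepsilon$ is small. After decreasing $\varepsilon$, we also have $\nabla\Theta(I-qq^\top)=-ww^\top$ with $\langle w,q\rangle\ne0$ on the shell. Otherwise, a sequence of exceptions would converge to a unit vector $\bar q$ and violate \eqref{cond} at $I-\bar q\bar q^\top$. Hence
\[
\nabla\psi(q)=2\langle w,q\rangle w,\qquad\langle\nabla\psi(q),q\rangle>0.
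\]
Let $c_*$ be the minimum of $\psi$ on the sphere of radius $1+\varepsilon$. For a unit vector $e$ and $0<c<c_*$, the equation $\psi(\varrho e)=c$ has a unique solution $\varrho(e,c)\in(1,1+\varepsilon)$. This solution is $C^2$, semialgebraic, and even in $e$, and $\partial\varrho/\partial c>0$. The function
\[
N(q,c)\coloneqq\frac{\Vert q\Vert^2}{2\varrho(q/\Vert q\Vert,c)^2}
\]
satisfies~(i). Its level set $N_c=\frac12$ is the level set $\psi=c$ in the shell. On this set, $\nabla N_c(q)$ is parallel to $w$, and $\langle\nabla N_c(q),q\rangle=1$ by Euler's identity. This proves~(ii).
\end{proof}

The following lemma is the global step, and it depends on the continuity of the second derivative. It adapts to semialgebraic functions a classical idea of differential geometry, the completeness of nullity leaves (see Hartman and Nirenberg~\cite{HN}).

\begin{lemma}\label{lem:rigid}
Fix $c\in(0,c_*)$, put $T\coloneqq\nabla^2N_c$, and suppose that $N_c$ is not a quadratic form. Then there is a nonempty open set $\Omega_0$ on which $N_c$ is analytic and $\D T$ has constant rank $r\geq d/2$. Moreover, no vector $b\ne0$ lies in $\Ker\D T(q)$ for all $q$ in a nonempty open subset of $\Omega_0$.
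\end{lemma}

\begin{proof}
The map $T\colon\R^d\setminus\{0\}\to\S^d$ is continuous and semialgebraic, and $T(tq)=T(q)$ for $t\ne0$. It is not constant, because $N_c(q)=\frac12q^\top T(q)q$. Its image is connected, so it has dimension $r\ge1$. Choose an $r$-dimensional analytic manifold $\V$ that is open in the image and over which $T$ is trivial in the sense of Hardt's theorem. Then $\Omega\coloneqq T^{-1}(\V)$ is open, and $T\colon\Omega\to\V$ is an open map. Hence the open set $\Omega_0\subset\Omega$ on which $N_c$ is analytic and $\D T$ has rank $r$ is dense in $\Omega$.

For $B\in\V$, define
\[
\mathcal N(B)\coloneqq\{z\in\R^d;\ Hz=0\mbox{ for all $H$ tangent to $\V$ at $B$}\}.
\]
Let $q\in\Omega_0$. The tangent space of $\V$ at $T(q)$ is the image of $\D T(q)$. By the symmetry of third derivatives, $(\D T(q)h)z=(\D T(q)z)h$ for all $h$ and $z$. Therefore $\mathcal N(T(q))=\Ker\D T(q)$. This space has dimension $d-r$, and it contains $q$ by homogeneity. Since $T$ and the tangent spaces of $\V$ are continuous, $q\in\mathcal N(T(q))$ holds for every $q\in\Omega$.

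Now fix $q\in\Omega_0$, and put $B=T(q)$ and $E=T^{-1}(B)$. We have just shown that $E\subset\mathcal N(B)$. The subset $\V\times E$ of the $d$-dimensional manifold $\V\times\mathcal N(B)$ is homeomorphic to the open set $\Omega\subset\R^d$. By invariance of domain, $E$ is open in $\mathcal N(B)$. It is also nonempty, closed in $\mathcal N(B)\setminus\{0\}$, and invariant under multiplication by nonzero scalars. Hence $E=\mathcal N(B)\setminus\{0\}$, that is,
\begin{align}\label{complete}
T(b)=T(q)\qquad\mbox{whenever }q\in\Omega_0\mbox{ and }0\ne b\in\Ker\D T(q).
\end{align}
Since $r\geq1$, the map $T$ is not constant on any nonempty open subset of $\Omega_0$. So \eqref{complete} gives the last assertion. It also shows that the kernels at two points with different values of $T$ intersect trivially. Thus $2(d-r)\le d$.
\end{proof}

The last lemma produces a nonsolvable group from a third derivative. A solution of a square system is called \emph{simple} if the Jacobian there is nonsingular.

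\begin{lemma}\label{lem:cubic}
Let $\phi(z,c)$ be holomorphic in a neighborhood $\mathcal D$ of the origin of $\C^{d-1}\times\C$, with $\nu\coloneqq\partial_c\phi(0,0)\ne0$. Suppose that the cubic Taylor term $C$ of $\phi(\cdot,0)$ is not a polynomial in two linear forms. For complex polynomials $Q$ of degree at most two, consider the system
\begin{align}\label{system}
\phi(z,c)=Q(z),\qquad\nabla_z\phi(z,c)=\nabla Q(z),\qquad(z,c)\in\mathcal D.
\end{align}
There are finitely many loops of polynomials $Q$, with a common base point, along which five solutions remain simple and distinct. These loops permute the five solutions, and the permutations generate $\Sym_5$.
\end{lemma}

\begin{proof}
We may absorb the second-order Taylor polynomial of $\phi(\cdot,0)$ into $Q$. We first find invertible matrices $A_\varepsilon\to O$ and numbers $\sigma_\varepsilon\to0$ such that, locally uniformly as $\varepsilon\to0$,
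\begin{align}\label{limit}
\sigma_\varepsilon^{-1}\phi(A_\varepsilon\zeta,\sigma_\varepsilon s)\to C_0(\zeta)+\nu s,\qquad C_0=\zeta_1(\zeta_2^2+\zeta_3^2)\quad\mbox{or}\quad C_0=\zeta_1^2\zeta_2+\zeta_1\zeta_3^2.
\end{align}

If $C$ is a product of three linear forms, these forms are independent. Then $C$ is the first cubic in suitable coordinates, and we take $A_\varepsilon=\varepsilon I$ and $\sigma_\varepsilon=\varepsilon^3$.

Otherwise, $C$ has an irreducible factor of degree at least two, which has multiplicity one. Its zero set is not a hyperplane, so its second fundamental form is nonzero at some point $e_1$ with $\nabla C(e_1)\ne0$. In terms of the symmetric trilinear form of $C$, there are thus vectors $e_2$ and $e_3$ with
\[
C[e_1,e_1,e_1]=C[e_1,e_1,e_3]=0,\qquad C[e_1,e_1,e_2]=C[e_1,e_3,e_3]=\tfrac13.
\]
These three vectors are independent. Extend them to a basis, and in this basis take $A_\varepsilon=\diag(\varepsilon^3,\varepsilon^5,\varepsilon^4,\varepsilon^6,\dots,\varepsilon^6)$ and $\sigma_\varepsilon=\varepsilon^{11}$. The monomials $\zeta_1^3$ and $\zeta_1^2\zeta_3$ are absent. The monomials $\zeta_1^2\zeta_2$ and $\zeta_1\zeta_3^2$ have weight $11$, and all other monomials of degree at least three have weight at least $12$. This gives \eqref{limit} with the second cubic.

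Now take $Q(z)=-\sigma_\varepsilon Q_0(A_\varepsilon^{-1}z)$. The simple solutions of the limit of the rescaled system~\eqref{system} correspond to the nondegenerate critical points of $C_0+Q_0$. For $t\in\C$ and a small fixed $\kappa\ne0$, choose in the two cases
\[
Q_0=\zeta_3^2-\zeta_2^2-2\zeta_2-2\zeta_3+\tfrac\kappa2\zeta_1^2-t\zeta_1+\sum_{i>3}\zeta_i^2
\qquad\mbox{and}\qquad
Q_0=-\zeta_2^2-2\zeta_3-t\zeta_1+\sum_{i>3}\zeta_i^2.
\]
Eliminating the other variables reduces the critical point equations to $R(\zeta_1)=t$, where, respectively,
\[
R(x)=\kappa x+(x-1)^{-2}+(x+1)^{-2}\qquad\mbox{and}\qquad R(x)=x^3+x^{-2}.
\]
A critical point is nondegenerate exactly when $R'(\zeta_1)\neq0$. Both rational functions have degree five, and loops in $t$ permute the five roots transitively.

In both cases the resulting group contains a transposition. For the second function, a large circle has cycle type $(3,2)$, and its cube is a transposition. For the first function with $\kappa=0$, the equation $R(x)=2$ has the double root $0$ and the simple roots $\pm\sqrt3$. For small $\kappa\ne0$, some value near $2$ therefore has one double root, two simple roots near $\pm\sqrt3$, and one large simple root. A small circle around this value gives a transposition. A transitive subgroup of $\Sym_5$ that contains a transposition is $\Sym_5$.

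Fix finitely many loops in $t$ that generate this group. By \eqref{limit}, compactness, and the implicit function theorem, the five solutions and their permutations persist for small $\varepsilon>0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Theta$ be a $C^2$ semialgebraic penalty term with the AKKT property, and let $\U$ be any neighborhood of $\mathcal M$.
\begin{itemize}
\item[(i)] Some piece that meets $\U$ has degree at least $d$.
\item[(ii)] If $d\geq5$, some piece that meets $\U$ has a nonsolvable Galois group.
\end{itemize}
In particular, for $d\ge5$, no $C^2$ penalty term with the AKKT property has a closed form.
\end{theorem}

\begin{proof}
(i) Suppose that all pieces meeting $\U$ have degree less than $d$. Lemma~\ref{lem:low} and continuity give finitely many nonzero pairs $(a_i,b_i)$ such that each $X\in\U_1$ satisfies $\nabla\Theta(X)(a_i+Xb_i)=0$ for some $i$. By Lemma~\ref{lem:slice} and homogeneity, for all $c$ and all $q\ne0$ there is an index $i$ with
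\begin{align}\label{relation}
\langle a_i+b_i,\nabla N_c(q)\rangle=\langle b_i,q\rangle.
\end{align}

Suppose that some $N_c$ is not a quadratic form. One of the relations~\eqref{relation} holds on a nonempty open subset of the set $\Omega_0$ of Lemma~\ref{lem:rigid}. Differentiating it gives $T(q)(a_i+b_i)=b_i$ there, which forces $a_i+b_i\ne0$. Differentiating again gives $a_i+b_i\in\Ker\D T(q)$, contrary to that lemma.

Hence $N_c(q)=\frac12q^\top B_cq$ with $B_c\in\S^d$ for every $c$. Since $\R^d$ is not a finite union of proper subspaces, \eqref{relation} shows that for each $c$ there is an index $i$ with $B_c(a_i+b_i)=b_i$. Two values $c<c'$ share the same index. By Lemma~\ref{lem:slice}(i), $B_c-B_{c'}\succ O$. Thus $a_i+b_i=0$, and then $b_i=0$, a contradiction.

(ii) The proof has three steps.

\emph{Step 1: choice of a base point.} The function $N$ is analytic on a dense open semialgebraic set, whose section at height $c$ is dense for all but finitely many $c$. Either $N_c$ is a quadratic form for all $c$ in some interval, or Lemma~\ref{lem:rigid} applies for infinitely many $c$. We can therefore choose a point $(q_0,c_0)$ near which $N$ is analytic, with $N(q_0,c_0)=\frac12$ and $[q_0]_1\ne0$, such that one of the following holds:
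\begin{itemize}
\item[(a)] $N_c(q)=\frac12q^\top B_cq$ for all $c$ near $c_0$;
\item[(b)] the kernel of $\D^3N_{c_0}(q_0)$ has codimension at least $d/2$, and hence at least three.
\end{itemize}
Put $\phi(z,c)\coloneqq N((1,z),c)$, and let $(1,z_0)$ be parallel to $q_0$. Extend $\phi$ holomorphically to a polydisc $\mathcal D$ centered at $(z_0,c_0)$. In case~(a), take instead the product of $\C^{d-1}$ and a disc. For $Y\in\S^d_\C$, let $Q_Y(z)\coloneqq\frac12q^\top Yq$ with $q=(1,z)$. Every polynomial of degree at most two is of this form.

\emph{Step 2: solutions of \eqref{system} give conjugates of $\Theta$.} Let $X_0=I-q_0q_0^\top$. By Lemma~\ref{lem:slice}, $\langle u(X_0),q_0\rangle\ne0$. Consequently, $(hq_0^\top+q_0h^\top)u(X_0)=0$ only for $h=0$. By Lemma~\ref{lem:leaf}, the $d$-dimensional manifold of matrices $I-qq^\top$ is thus transversal at $X_0$ to the fibers of $\xi$. The constant rank theorem shows that every $X$ near $X_0$ has the same values of $\xi$ and $\Theta$ as some $I-qq^\top$ with $q$ near $q_0$. For such $q$, we have $N_c(q)=\frac12$ for some $c$ near $c_0$, because $\partial N/\partial c\neq0$. Lemma~\ref{lem:slice} then gives $c=\Theta(X)$ and $(I-X)\nabla N_c(q)=q$.

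Take a ball of such matrices $X$ that lies in one piece and on which $Y\coloneqq(I-X)^{-1}$ exists. There $\nabla N_c(q)=Yq$, so \eqref{system} with $Q=Q_Y$ has a real solution $(z,c)$ with $c=\Theta(X)$. Substitute $X=I-Y^{-1}$ into the minimal polynomial of the piece and clear denominators. This gives an irreducible polynomial $\mathfrak p(Y,c)$ with the same Galois group. We claim that
\begin{align}\label{root}
\mathfrak p(Y,c)=0\quad\mbox{whenever $Y\in\S^d_\C$ and $(z,c)$ solves \eqref{system} with $Q=Q_Y$}.
\end{align}
Indeed, such triples $(z,c,Y)$ are parametrized holomorphically by $(z,c,\nabla^2Q_Y)\in\mathcal D\times\S^{d-1}_\C$, a connected set of dimension $d(d+1)/2$. If $\mathfrak p$ did not vanish identically on this set, its real zeros would form a null set. The corresponding matrices $Y$ would then form a null set in $\S^d$. However, they include an open set, so \eqref{root} holds.

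\emph{Step 3: permuting the conjugates.} In case~(a), the system says that $(B_c-Y)(1,z)=0$. By \eqref{root} and continuity, every root $c$ near $c_0$ of $\det(B_c-Y)=0$ is a root of $\mathfrak p(Y,\cdot)$. The derivative of $B_c$ at $c_0$ is negative definite, so it equals $W^\top W$ for an invertible complex matrix $W$. For $Y=B_{c_0}+\varepsilon W^\top MW$ and $c=c_0+\varepsilon s$, we have, locally uniformly as $\varepsilon\to0$,
\[
\varepsilon^{-d}\det(B_c-Y)\to(\det W)^2\det(sI-M).
\]
Lemma~\ref{lem:gal} therefore gives finitely many loops along which $d$ roots of the determinant stay simple and undergo permutations that generate $\Sym_d$.

In case~(b), the kernel of $\D^3N_{c_0}(q_0)$ contains $q_0$, which is complementary to the hyperplane $q_1=0$. Hence the third derivative of $\phi(\cdot,c_0)$ at $z_0$ also has a kernel of codimension at least three. Lemma~\ref{lem:cubic}, applied at $(z_0,c_0)$, gives loops whose permutations of five simple solutions generate $\Sym_5$. Each solution is locally holomorphic in $Y$. Differentiating the first equation of~\eqref{system} and using the second gives
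\[
\partial_c\phi(z,c)\,\nabla_Yc=\tfrac12qq^\top,\qquad q=(1,z).
\]
So the function $c(Y)$ determines $z(Y)$, and the five solutions give five distinct holomorphic roots of $\mathfrak p$.

In both cases these properties survive small perturbations of the loops and their base point. We may therefore assume that the loops avoid the zeros of the discriminant and the leading coefficient of $\mathfrak p$, which have real codimension at least two. The Galois group then has a subgroup that maps onto $\Sym_d$ or $\Sym_5$. Hence it is not solvable.
\end{proof}

\begin{remark}
Both parts of Theorem~\ref{thm:main} are sharp. Near $\mathcal M$, the term $\Theta_4$ equals $0$ or $\lambda_1^4/4$, so the largest degree there is exactly $d$. For $d\le4$, the eigenvalues, and hence $\Theta_4$, have a closed form.
\end{remark}

The following example shows that part~(i) does not hold for all $C^1$ terms.

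\begin{example}\label{ex:C1}
Let $d=2$, and define
\[
h(X)\coloneqq\max_{u\in[-1,1]^2}(-u^\top Xu),\qquad\tau(X)\coloneqq-5\tr X.
\]
The function $h$ is convex and Lipschitz, and it vanishes exactly on $\S^2_+$. It is piecewise rational, since its positive values are among $-\tr X\pm2X_{12}$, $-\det X/X_{11}$, and $-\det X/X_{22}$. For $a\geq0$ and $b\in\R$, let
\[
\omega(a,b)\coloneqq\begin{cases}\dfrac{4a^2-ab+4b^2}{3(a+b)}&\mbox{if }a/2<b<2a,\\[2mm]\max\{a,b\}&\mbox{otherwise}.\end{cases}
\]
In the first region, $\partial_a\omega=(2a-b)(2a+5b)/(3(a+b)^2)$, and $\partial_b\omega$ is given by the symmetric formula. Thus $\omega$ is Lipschitz, nondecreasing in both arguments, and $C^1$ away from the origin. Put $\Theta\coloneqq\omega(h,\tau)^2$. This function has degree one and vanishes exactly on $\S^2_+$. We check that it is $C^1$ with $\nabla\Theta\preceq O$.
\begin{itemize}
\item If $X$ is indefinite, the set $\{u;\ -u^\top Xu\geq h(X)\}$ has two strictly convex components, whose interiors miss the square. So the maximizer $u$ is unique up to sign. Hence $h$ is $C^1$ on the indefinite matrices, with $\nabla h=-uu^\top$.
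\item If $X\preceq O$ and $X\ne O$, then $h(X)\le-2\tr X$. Hence $\tau>2h$ and $\Theta=\tau^2$ near $X$.
\item At points of $\S^2_+$, the gradient is zero and is continuous, because $\Theta$ is the square of a Lipschitz function that vanishes there.
\end{itemize}
The second condition in \eqref{cond} is nontrivial only when $\bar X$ has rank one. Near such a matrix, $\tau<0$ and $\Theta=h^2$. Where the gradient is nonzero, its range is spanned by a unit vector $u$ with $u^\top Xu<0$. As $X\to\bar X$, this gives $u^\top\bar Xu\to0$, and so $\bar Xu\to0$. By Theorem~\ref{thm:char}, $\Theta$ has the AKKT property.
\end{example}

\section{Failure of piecewise polynomial penalty functions}\label{sec:poly}
Theorems~\ref{thm:inv} and~\ref{thm:main} concern the unconditional guarantee of \cite[Lemma~5]{Yam}. The counterexamples behind them have nonanalytic data, and their penalty values may be unbounded. These theorems therefore do not rule out a simpler term that works only for analytic data, or only along sequences with bounded penalty values, which the restart step of \cite[Algorithm~1]{Yam} is designed to produce.

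For piecewise polynomials, even these weaker guarantees fail. This class includes sums of integer powers $p\ge2$ of the negative parts of the principal minors.

\begin{theorem}\label{thm:poly}
Let $\Theta$ be a penalty term such that $\Theta(X)\in\{P_1(X),\dots,P_J(X)\}$ for all $X$, where $P_1,\dots,P_J$ are polynomials. Then there are orthonormal vectors $u,v\in\R^2$ and a vector $a\in\R^2\setminus\R^2_+$ such that the problem
\[
\mathop{\rm minimize}_{x=(\alpha,\beta)\in\R^2}\ \langle a,x\rangle+\Vert x\Vert^2\qquad\mbox{subject to}\quad G(x)\coloneqq\diag(\alpha uu^\top+\beta vv^\top,\ I_{d-2})\succeq O
\]
has the following property. For some $\gamma_k\to\infty$, there are local minimizers $x_k\to0$ of $\F(\cdot\,;\gamma_k)$ with $\F(x_k;\gamma_k)<f(0)$. The origin is feasible, but it is not an AKKT point.
\end{theorem}

\begin{proof}
The feasible set is $\R^2_+$. Since $\D G(x)^*Z\in\R^2_+$ for all $Z\succeq O$, the origin is not an AKKT point when $a\notin\R^2_+$.

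\emph{Behavior near the axes.} Restrict each $P_i$ to the matrices $\diag(Y,I_{d-2})$ with $Y\in\S^2$. If the restriction is nonzero, write its lowest-order homogeneous part as $(\det Y)^{j_i}Q_i(Y)$, where $\det Y$ does not divide $Q_i$. Then $Q_i(uu^\top)$ is a nonzero form in $u$. Choose orthonormal $u$ and $v$ such that no $Q_i$ vanishes at $uu^\top$ or at $vv^\top$. Put $\theta=\Theta\circ G$ and $p_i=P_i\circ G$.

Choose $\varepsilon\in(0,1)$ such that the lowest-order parts of all nonzero $p_i$ and $p_i-p_j$ have no zero of the form $(-s,1)$ or $(1,-s)$ with $0<s\le\varepsilon$. For each $\varepsilon'\in(0,\varepsilon)$, distinct polynomials $p_i$ take distinct values on the connected set
\[
\{t(-s,1);\ \varepsilon'\le s\le\varepsilon,\ 0<t<t_0\}
\]
if $t_0$ is small. So $\theta$ coincides with one of them on this set. That polynomial is nonzero and does not depend on $\varepsilon'$. Let $\ell$ be its lowest-order part, and let $\nu$ be the degree of $\ell$.

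We have $\nu\geq2$, because $\theta$ is $C^1$ with $\theta(0)=0$ and $\nabla\theta(0)=0$. By the choice of $u$ and $v$, the function $\ell(-s,1)$ vanishes at $s=0$ to order at most $\nu/2\le\nu-1$. It is positive for $0<s\le\varepsilon$. Hence, on the sector $-\varepsilon\beta\le\alpha<0$, there is $\kappa>0$ such that
\begin{align}\label{sector}
\lim_{t\downarrow0}t^{-\nu}\theta(tx)=\ell(x)\geq\kappa|\alpha|^{\nu-1}\beta,
\end{align}
and the convergence is uniform on compact subsets. The same reasoning applies near the other axis, with some degree $\nu'$. After exchanging $u$ and $v$ if necessary, we assume $\nu'\le\nu$.

Let $\Sigma$ be the closed sector that is bounded by the rays through $(-\varepsilon,1)$ and $(1,-\varepsilon)$ and meets $\R^2_+$ only at the origin. After decreasing $\kappa$, we have $\theta(x)\geq\kappa\Vert x\Vert^\nu$ on both rays for $\Vert x\Vert\le1$.

In each of the two cases below, we find compact subsets $D_k$ of the unit disc and $\gamma_k\to\infty$ such that the minimum of $\F(\cdot\,;\gamma_k)$ on $D_k$ is negative and is not attained on the boundary. A minimizer $x_k$ is then a local minimizer, and $\gamma_k\theta(x_k)\le\Vert a\Vert$. So every accumulation point of $\{x_k\}$ is feasible, and the shape of $D_k$ will force $x_k\to0$.

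\emph{Case 1: there are $z_k\in\Sigma$ with $r_k\coloneqq\Vert z_k\Vert\downarrow0$ and $\theta(z_k)/r_k^\nu\to0$.} We may assume that $z_k/r_k\to e$. Choose $a\notin\R^2_+$ with $\langle a,e\rangle=-3$, and put $\gamma_k=r_k/\theta(z_k)$. Then $\gamma_kr_k^{\nu-1}\to\infty$, and $\F(z_k;\gamma_k)\le-r_k$ for large $k$. Let $D_k$ be the part of $\Sigma$ in the closed unit disc. On its circular arc, $\F\to\infty$ uniformly. At a point of norm $s$ on a boundary ray, $\F\le-r_k$ would imply both $s\geq r_k/\Vert a\Vert$ and $\kappa\gamma_ks^{\nu-1}\le\Vert a\Vert$. This is impossible for large $k$.

\emph{Case 2: there is no such sequence.} After decreasing $\kappa$, we have $\theta(x)\geq\kappa\Vert x\Vert^\nu$ for all $x\in\Sigma$ with $\Vert x\Vert\le1$. Let $z=(-\varepsilon,1)$ and $\Gamma=\varepsilon/(2\ell(z))$. Choose $R>1$ with $\frac12\kappa\Gamma(\varepsilon/4)^{\nu-2}R\geq1$. For $t=t_k\downarrow0$, put
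\[
a=\Big(1,-\frac{\varepsilon}{8R}\Big),\qquad\gamma_k=\Gamma t^{1-\nu},\qquad D_k=\big\{x\in\Sigma\cup\{\alpha\le0\};\ \beta\le Rt,\ \Vert x\Vert\le1\big\}.
\]
Then $tz\in D_k$, and $\F(tz;\gamma_k)\le-\varepsilon t/2$ for large $k$ by \eqref{sector}. We show that $\F$ is larger on the boundary of $D_k$.
\begin{itemize}
\item The circular arc lies in $\Sigma$ for small $t$, so $\F\to\infty$ uniformly on it. On the ray through $(1,-\varepsilon)$, we have $\F\geq0$.
\item On the remaining two segments, at points with $|\alpha|\le\varepsilon t/4$, we have $\F\geq-\varepsilon t/4-\varepsilon t/8$.
\item All other boundary points satisfy $\beta=Rt$ and $\alpha\le-\varepsilon t/4$. For large $k$, these points satisfy $\theta(x)\geq\frac\kappa2|\alpha|^{\nu-1}\beta$. This follows from \eqref{sector} if $|\alpha|\le\varepsilon Rt$, and from $x\in\Sigma$ otherwise. By the choice of $R$, we get $\gamma_k\theta(x)\geq|\alpha|$, and so $\F\geq-\varepsilon t/8$.
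\end{itemize}
In both cases, the origin is the only feasible limit of points of $D_k$. Hence $x_k\to0$.
\end{proof}

\section{Conclusion}\label{sec:con}
The penalty term of~\cite{Yam} has the least algebraic degree among all orthogonally invariant semialgebraic penalty terms with the AKKT property. Near the projectors of rank $d-1$, its degree is also the least among all $C^2$ semialgebraic terms with that property. For $d\geq5$, none of these $C^2$ terms has a closed form. These are statements about exact formulas, and they do not bound the cost of floating-point evaluation.

Three questions remain open. The first is whether the bound $\binom d{\lfloor d/2\rfloor}$ holds for $C^2$ terms without invariance when $d\geq4$. The second is whether Example~\ref{ex:C1} extends to $d\geq3$. The third is whether closed forms exist for all $d$ if AKKT limits are required only along sequences with bounded penalty values.

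\end{document}
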